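\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tolaw}{\overset{L}{\longrightarrow}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\done}{\hfill$\square$}

\title{\textbf{A short proof of consistency and asymptotic normality of minimum R\'enyi's pseudodistance estimators for independent not identically distributed observations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression with a fixed design produces observations that are independent but not identically distributed. For such data, Castilla, Jaenada and Pardo proposed robust estimators based on R\'enyi's pseudodistance, and their main theorem asserts consistency and asymptotic normality. In this paper both conclusions are derived from one inequality for the gradient of the objective function. The proof needs neither a cubic expansion nor a fixed point or inverse function theorem. The theorem is false as literally printed, and we prove it with two corrections. The lower eigenvalue bound must be placed on the expected Hessian, as it is in the original proof, and for the normal limit the covariance matrix of the gradient must have bounded condition number. Two normal regression models show that neither correction can be omitted, and that no growth of the condition number, however slow, can be allowed in general.
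\end{abstract}

\section{Introduction}

Minimizing a divergence between data and model is a standard way of building estimators that resist outliers. One such divergence is R\'enyi's pseudodistance (RP), which for $\alpha>0$ and densities $f,g$ can be written as
\[
R_\alpha(f,g)=-\frac1\alpha\log\frac{\int f^\alpha g}{\|f\|_{1+\alpha}^{\alpha}\,\|g\|_{1+\alpha}} .
\]
It goes back to Jones et al.\ \cite{Jones}, and Broniatowski et al.\ \cite{Broniatowski} studied the resulting estimator for identically distributed samples. Castilla, Jaenada and Pardo \cite{CJP} extended the estimator to independent but not identically distributed observations (i.n.i.d.o.). Their main result, on which their Wald-type tests rest, consists of Theorem 3.1 (consistency) and Theorem 3.2 (asymptotic normality). We refer throughout to the arXiv version of February 2021.

Two kinds of proof are usual for such results. The first is that of Lehmann \cite{Lehmann}, adapted to i.n.i.d.o.\ by Ghosh and Basu \cite{Ghosh} and Leroy et al.\ \cite{Leroy}, and followed in \cite{CJP}. For a $p$-dimensional parameter, it expands the objective function to third order on a sphere and controls $p+p^2+p^3$ events. It then makes a second expansion to find the limit law. The second kind solves the estimating equations by the inverse function theorem or a contraction. See Foutz \cite{Foutz}, Yuan and Jennrich \cite{Yuan}, Jacod and S\o rensen \cite{Jacod} and Kuchibhotla \cite{Kuchibhotla}. The last of these is the shortest treatment we know and the closest to ours. It obtains a root and its linear approximation from deterministic inequalities based on Banach's fixed point theorem.

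Our aim is a simpler proof. As in \cite{Kuchibhotla}, a single deterministic estimate does the work, but we need no auxiliary map or iteration and we invert no random matrix. The estimate shows that the gradient points inwards on a small sphere, so the maximum over the ball is a root. Evaluated at a root, the same estimate is the linear approximation. Because the law of large numbers holds in $L^1$, a shrinking radius can be written down explicitly, and one application of Markov's inequality gives consistency. Beyond calculus and elementary probability, only the Lindeberg--Feller theorem is quoted.

The ingredients are classical, and the gain lies in what is left out. The inward-pointing condition appears in Aitchison and Silvey \cite{Aitchison} and in Ortega and Rheinboldt \cite[6.3.4]{Ortega}, where it is combined with Brouwer's theorem. For a gradient, the existence of a maximum on a compact set is enough. Maximization over shrinking neighbourhoods is used by Fahrmeir and Kaufmann \cite{Fahrmeir}, and the law of large numbers under Ces\`aro uniform integrability is due to Chandra \cite{Chandra}. The short proof also exposes two defects in the statement of \cite{CJP}. We know of no earlier counterexamples to that statement.

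Section \ref{sec:RP} recalls the estimator. Section \ref{sec:main} states the theorems and compares them with those of \cite{CJP}. Section \ref{sec:normal} treats linear regression and gives the counterexamples. The proofs are in the Appendix, where \ref{ap:con} and \ref{ap:asy} contain the whole proof of the main result.

\section{The minimum RP estimator for i.n.i.d.o.}\label{sec:RP}

Let $Y_1,Y_2,\dots$ be independent, and let $Y_i$ have density $f_i(y,\theta^*)$ with respect to a common measure $dy$. The true value $\theta^*$ lies in $\Theta\subset\mathbb R^p$, and all probabilities and expectations are computed under it. For a fixed $\alpha\ge0$, consider the usual escort densities
\[
q_i(y,\theta)=\frac{f_i(y,\theta)^{1+\alpha}}{\mathcal I_i(\theta)},\qquad
\mathcal I_i(\theta)=\int f_i(y,\theta)^{1+\alpha}dy .
\]
The objective function of \cite{CJP} is
\[
H_n(\theta)=\frac1n\sum_{i=1}^nV_i(Y_i,\theta),\qquad
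V_i(y,\theta)=
\begin{cases}
q_i(y,\theta)^{\alpha/(1+\alpha)},&\alpha>0,\\
\log f_i(y,\theta),&\alpha=0.
\end{cases}
\]
We abbreviate $V_i(Y_i,\theta)$ to $V_i(\theta)$, and write $\nabla$ and $\nabla^2$ for the gradient and the Hessian. Maximizing $H_n$ leads to the estimating equations
\begin{equation}\label{eq:est}
\nabla H_n(\theta)=0 .
\end{equation}
A \emph{sequence of roots} is a sequence of random vectors $\widehat\theta_n$ that solve \eqref{eq:est} with probability tending to one. It is \emph{consistent} if $\widehat\theta_n\to\theta^*$ in probability.

As in the proofs of \cite{CJP}, the minimum RP estimator is understood to be a consistent sequence of roots. This includes the global maximizer of $H_n$ whenever that exists and is consistent. It need not exist, as Section \ref{sec:MLRM} shows.

\section{Consistency and asymptotic distribution}\label{sec:main}

Vectors carry the Euclidean norm and matrices the operator norm. Put
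\[
J^{(i)}=-E\,\nabla^2V_i(\theta^*),\qquad
\Psi_n=\frac1n\sum_{i=1}^nJ^{(i)},\qquad
\Omega_n=\frac1n\sum_{i=1}^n\operatorname{Var}\nabla V_i(\theta^*),
\]
and let $\kappa_n=\lambda_{\max}(\Omega_n)/\lambda_{\min}(\Omega_n)$ be the condition number of $\Omega_n$. Our conditions are numbered as in \cite{CJP}.

\begin{description}
\item[C1.] The set $\{y:f_i(y,\theta)>0\}$ depends neither on $i$ nor on $\theta$.

\item[C2.] For each $i$ and almost every $y$, all third-order partial derivatives of $f_i(y,\cdot)$ exist on a fixed open set $\Theta^*$ with $\theta^*\in\Theta^*\subset\Theta$.

\item[C3.] Each $\mathcal I_i$ is finite and may be differentiated three times under the integral sign.

\item[C4.] For some $\lambda>0$ and all large $n$, $\lambda_{\min}(\Psi_n)\ge\lambda$.

\item[C5.] On $\Theta^*$ we have $|\partial_j\partial_k\partial_lV_i(y,\theta)|\le M^{(i)}_{jkl}(y)$, where $EM^{(i)}_{jkl}(Y_i)\le m_{jkl}<\infty$ for all $i$.

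\item[C6.] If $X_i$ is any fixed entry of $\nabla V_i(\theta^*)$ or of $\nabla^2V_i(\theta^*)$, then
\[
\lim_{N\to\infty}\ \sup_n\ \frac1n\sum_{i=1}^nE\big[|X_i|\,1_{\{|X_i|>N\}}\big]=0 .
\]

\item[C7.] For large $n$, $\Omega_n$ is finite and nonsingular. The vectors $\xi_{ni}=\Omega_n^{-1/2}\nabla V_i(\theta^*)$ satisfy
\[
\frac1n\sum_{i=1}^nE\big[\|\xi_{ni}\|^2\,1_{\{\|\xi_{ni}\|>\varepsilon\sqrt n\}}\big]\to0
\qquad\text{for every }\varepsilon>0 .
\]
\end{description}

The next two theorems are proved in Appendices \ref{ap:con} and \ref{ap:asy}.

\begin{theorem}\label{th:con}
Under C1--C6, the equations \eqref{eq:est} have a consistent sequence of roots.
\end{theorem}

\begin{theorem}\label{th:asy}
Under C1--C7, every consistent sequence of roots satisfies
\begin{equation}\label{eq:expansion}
\sqrt n\,\Omega_n^{-1/2}\Psi_n(\widehat\theta_n-\theta^*)=W_n+o_P(\sqrt{\kappa_n}),
\end{equation}
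where $W_n=\sqrt n\,\Omega_n^{-1/2}\nabla H_n(\theta^*)\tolaw N(0,I_p)$. In particular, if $\kappa_n=O(1)$, then
\begin{equation}\label{eq:clt}
\sqrt n\,\Omega_n^{-1/2}\Psi_n(\widehat\theta_n-\theta^*)\tolaw N(0,I_p).
\end{equation}
\end{theorem}

Neither $\Psi_n$ nor $\Omega_n$ has to converge, and $\Omega_n$ need not be bounded.

\begin{remark}\rm
By the \emph{printed conditions} we mean C1--C7 as they stand in \cite{CJP}. They also require each $J^{(i)}$ to be positive definite and the third derivatives to satisfy C6. We need neither requirement. Two of their displays contain misprints: absolute values are missing from the indicators in C6, and the inequality in C7 has slipped out of its indicator. If that indicator is read as $\{\|\xi_{ni}\|^2>\varepsilon\sqrt n\}$, then C7 only becomes stronger. All our results, including the counterexamples, hold under either reading.

There are two differences of substance.
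\begin{enumerate}
\item The printed C4, repeated in \cite{Felipe}, asks that $\inf_n\lambda_{\min}(\Omega_n)>0$. The proof in \cite[Appendix A.1]{CJP} applies this bound to $\Psi_n$, as we do. With the bound on $\Omega_n$ alone there may be no root at all (Proposition \ref{pr:one}).

\item In \cite{CJP}, \eqref{eq:clt} is asserted with no condition on $\kappa_n$. In the notation of \cite[Appendix A.2]{CJP}, the proof passes from $A_n-\Psi_n\to0$ to $\Omega_n^{-1/2}(A_n-\Psi_n)Z_n\to0$, where $Z_n=\sqrt n(\widehat\theta_n-\theta^*)$. This step loses a factor $\sqrt{\kappa_n}$, and \eqref{eq:clt} can fail when that factor is unbounded (Proposition \ref{pr:two}).
\end{enumerate}
\end{remark}

The requirement $\kappa_n=O(1)$ is automatic for $p=1$. By C4 and C6 the eigenvalues of $\Psi_n$ stay away from zero and infinity. The requirement therefore also holds when $\Psi_n\Omega_n^{-1}\Psi_n$ has a nonsingular limit, which is assumed for all the Wald-type tests in \cite[Section 4]{CJP}. In the following cases neither correction is needed.

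\begin{corollary}\label{co:printed}
Suppose that $\alpha=0$, or that $\sup_{i,y}V_i(y,\theta^*)<\infty$, or that $f_i$ does not depend on $i$. Then the printed conditions C1--C6 give a consistent sequence of roots, and the printed conditions C1--C7 give \eqref{eq:clt} for every such sequence.
\end{corollary}

\section{Normal regression models}\label{sec:normal}

In this section $\alpha>0$ is arbitrary but fixed.

\subsection{Multiple linear regression model}\label{sec:MLRM}

Let $Y_i\sim N(x_i^T\beta,\sigma^2)$ with fixed vectors $x_i$, and let $\theta=(\beta,\sigma)$. For a constant $C_\alpha>0$,
\[
V_i(y,\theta)=C_\alpha\,\sigma^{-\alpha/(1+\alpha)}\exp\Big(-\frac{\alpha(y-x_i^T\beta)^2}{2\sigma^2}\Big).
\]
Fitting one observation exactly and letting $\sigma\to0$ sends $H_n$ to infinity. Even in this model, then, the estimator has to be defined as a root or a local maximizer.

\begin{corollary}\label{co:MLRM}
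Let $Q_n=n^{-1}\sum_{i=1}^nx_ix_i^T$. If $\sup_i\|x_i\|<\infty$ and $\liminf_n\lambda_{\min}(Q_n)>0$, then a consistent sequence of roots exists, and every such sequence satisfies \eqref{eq:clt}.
\end{corollary}

These assumptions follow from conditions M1 and M2 of \cite{CJP}.

\subsection{Two counterexamples}

\begin{proposition}\label{pr:one}
There is a normal model with $p=1$ that satisfies the printed conditions and in which, with probability tending to one, \eqref{eq:est} has no solution in $\Theta$.
\end{proposition}

\begin{proposition}\label{pr:two}
Let $K_n\ge1$ be any sequence tending to infinity. There is a normal model with $p=2$ and $\kappa_n\le K_n$ that satisfies both C1--C7 and the printed conditions, and in which \eqref{eq:clt} fails for every sequence of roots.
\end{proposition}

Thus $\kappa_n=O(1)$ is the weakest growth condition on $\kappa_n$ under which C1--C7 imply \eqref{eq:clt}.

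\section{Concluding remarks}

One inequality, \eqref{eq:key} below, gives both the existence of a consistent minimum RP estimator and its limit law. The particular form of the RP is used only to show that the gradient is centred. The argument therefore applies to any average of smooth independent terms with centred gradients under C4--C7, such as the density power divergence criterion of \cite{Ghosh} at the model, with its sign reversed.

\appendix
\section{Proof of Results}

\subsection{Proof of Theorem \ref{th:con}}\label{ap:con}

Put
\[
S_n=\nabla H_n(\theta^*),\qquad
D_n=\|\nabla^2H_n(\theta^*)+\Psi_n\|,\qquad
M_n=\frac1n\sum_{i=1}^n\sum_{j,k,l}M^{(i)}_{jkl}(Y_i).
\]

\paragraph{Three expectations.}
For $\alpha>0$ the chain rule gives
\[
f_i\nabla V_i=\frac{\alpha}{1+\alpha}\,\mathcal I_i^{1/(1+\alpha)}\,\nabla q_i,
\]
and for $\alpha=0$ it gives $f_i\nabla V_i=\nabla q_i$. Since $\int q_i\,dy=1$, C3 yields $\int\nabla q_i\,dy=0$. Hence $E\nabla V_i(\theta^*)=0$.

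Let $X_i$ be as in C6, and split it according to whether $|X_i|\le N$. The bounded parts are independent with variances at most $N^2$, so
\[
E\Big|\frac1n\sum_{i=1}^n(X_i-EX_i)\Big|\le\frac N{\sqrt n}+\frac2n\sum_{i=1}^nE\big[|X_i|\,1_{\{|X_i|>N\}}\big].
\]
Let $n\to\infty$ and then $N\to\infty$. Together with C5, this gives
\begin{equation}\label{eq:means}
E\|S_n\|\to0,\qquad ED_n\to0,\qquad \sup_nEM_n<\infty .
\end{equation}

\paragraph{The inequality.}
Fix a closed ball in $\Theta^*$ with centre $\theta^*$ and radius $\rho>0$. By C5 and the mean value theorem, applied one coordinate at a time, $\nabla^2H_n$ is almost surely continuous on $\Theta^*$ and
\begin{equation}\label{eq:hess}
\|\nabla^2H_n(\theta^*+h)+\Psi_n\|\le D_n+M_n\|h\|\qquad(\|h\|\le\rho).
\end{equation}
Integrating along the segment from $\theta^*$ to $\theta^*+h$, we obtain
\begin{equation}\label{eq:key}
\|\nabla H_n(\theta^*+h)-S_n+\Psi_nh\|\le(D_n+M_n\|h\|)\,\|h\|\qquad(\|h\|\le\rho).
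\end{equation}

\paragraph{The root.}
Let $r_n=(E\|S_n\|)^{1/2}+1/n$, so that $r_n\to0$ and $E\|S_n\|/r_n\le r_n$. Take $n$ so large that $r_n\le\rho$ and C4 applies. By \eqref{eq:means}, the variable
\[
\Delta_n=\|S_n\|/r_n+D_n+M_nr_n
\]
has mean tending to zero. Markov's inequality gives $P(\Delta_n<\lambda)\to1$. On this event, \eqref{eq:key} and C4 give
\[
h^T\nabla H_n(\theta^*+h)\le(\Delta_n-\lambda)\,r_n^2<0\qquad\text{whenever }\|h\|=r_n .
\]
So $H_n$ increases as we move radially inwards from any boundary point of the ball $B_n=\{\theta:\|\theta-\theta^*\|\le r_n\}$. Its maximum over $B_n$ is therefore attained at an interior point $\widehat\theta_n$, which solves \eqref{eq:est}. Off this event put $\widehat\theta_n=\theta^*$. Then $\|\widehat\theta_n-\theta^*\|\le r_n\to0$.

Finally, $\widehat\theta_n$ is measurable. When $\Delta_n<\lambda$, \eqref{eq:hess} makes $H_n$ strictly concave on $B_n$. The maximizer is then unique, and it lies in a closed set $F\subset B_n$ exactly when $\max_FH_n=\max_{B_n}H_n$. \done

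\subsection{Proof of Theorem \ref{th:asy}}\label{ap:asy}

The Lindeberg--Feller theorem \cite[Proposition 2.27]{Vaart} gives the following. Suppose that for each $n$ the vectors $X_{n1},\dots,X_{nn}$ are independent and centred, that $\sum_i\operatorname{Var}X_{ni}=I_p$, and that $\sum_iE[\|X_{ni}\|^21_{\{\|X_{ni}\|>\varepsilon\}}]\to0$ for all $\varepsilon>0$. Then $\sum_iX_{ni}\tolaw N(0,I_p)$. By C7 this applies to $X_{ni}=\xi_{ni}/\sqrt n$, whose sum is $W_n$.

Let $\widehat\theta_n=\theta^*+h_n$ be any consistent sequence of roots. By \eqref{eq:means}, $\eta_n=(D_n+M_n\|h_n\|)/\lambda$ tends to zero in probability. With probability tending to one, \eqref{eq:key} at $h=h_n$ and C4 give
\[
\|\Psi_nh_n-S_n\|\le\eta_n\lambda\|h_n\|\le\eta_n\|\Psi_nh_n\|\le\eta_n\|\Psi_nh_n-S_n\|+\eta_n\|S_n\| .
\]
When also $\eta_n\le1/2$, it follows that $\|\Psi_nh_n-S_n\|\le2\eta_n\|S_n\|$. Since $\sqrt n\,S_n=\Omega_n^{1/2}W_n$,
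\[
\big\|\sqrt n\,\Omega_n^{-1/2}\Psi_nh_n-W_n\big\|
\le2\eta_n\|\Omega_n^{-1/2}\|\,\|\Omega_n^{1/2}\|\,\|W_n\|
=2\eta_n\sqrt{\kappa_n}\,\|W_n\| .
\]
As $W_n=O_P(1)$, this proves \eqref{eq:expansion}. For bounded $\kappa_n$ the remainder is $o_P(1)$, and \eqref{eq:clt} follows. \done

\subsection{Proof of Corollary \ref{co:printed}}

We must deduce C4 and $\kappa_n=O(1)$ from the printed conditions. If $f_i$ does not depend on $i$, then $\Psi_n$ and $\Omega_n$ are constant positive definite matrices, and both claims are clear.

For $\alpha>0$, differentiating $V_i=q_i^{\alpha/(1+\alpha)}$ twice gives
\[
f_i\nabla^2V_i=\frac{\alpha}{1+\alpha}\,\mathcal I_i^{1/(1+\alpha)}\,\nabla^2q_i-f_i\,\frac{\nabla V_i\nabla V_i^T}{\alpha V_i}.
\]
By C3, $\int\nabla^2q_i\,dy=0$, and so
\begin{equation}\label{eq:info}
J^{(i)}=E\Big[\frac{\nabla V_i(\theta^*)\nabla V_i(\theta^*)^T}{\alpha V_i(\theta^*)}\Big].
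\end{equation}
If $V_i(\cdot,\theta^*)\le K$ for all $i$, then $\Omega_n\le\alpha K\Psi_n$ as quadratic forms. For $\alpha=0$, the identity $f_i\nabla^2V_i=\nabla^2f_i-f_i\nabla V_i\nabla V_i^T$ gives $\Omega_n=\Psi_n$. In both cases the printed lower bound for $\Omega_n$ passes to $\Psi_n$, and the upper bound for $\Psi_n$ given by C6 passes to $\Omega_n$. \done

\subsection{Proof of Corollary \ref{co:MLRM}}

Normal densities satisfy C1--C3. Put $z=(y-x_i^T\beta)/\sigma$. Each derivative of $V_i$ is $\sigma^{-\alpha/(1+\alpha)}e^{-\alpha z^2/2}$ times a polynomial in $z$, $x_i$ and $1/\sigma$. It is therefore bounded, uniformly in $i$ and $y$, on $\{\sigma>\sigma^*/2\}$. This gives C5 and C6.

At $\theta^*$ the variable $z$ is standard normal, and $\nabla V_i$ is a constant multiple of
\[
e^{-\alpha z^2/2}\Big(z\,x_i^T,\ z^2-\frac1{1+\alpha}\Big)^T .
\]
The first block is odd in $z$, while the second block and $V_i$ are even. By \eqref{eq:info} and the definition of $\Omega_n$, each of $\Psi_n$ and $\Omega_n$ has the form $\diag(cQ_n,c')$ with positive constants $c,c'$. Their eigenvalues thus stay away from zero and infinity for large $n$. This gives C4 and $\kappa_n=O(1)$. It also makes the $\xi_{ni}$ uniformly bounded, which gives C7. \done

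\subsection{Proof of Proposition \ref{pr:one}}\label{ap:one}

Both counterexamples have the following form. Let $\Theta=\Theta^*=(-1,1)^p$ and $\theta^*=0$. Given constants $c_i>0$ and polynomial maps $w_i:\Theta\to\mathbb R^p$ with $w_i(0)=0$, take
\[
Y_i\sim N\big(\sigma_iw_i(\theta)/c_i,\ \sigma_i^2I_p\big)
\]
with known $\sigma_i$. Conditions C1--C3 hold, and under $\theta^*$ the vectors $Z_i=Y_i/\sigma_i$ are independent and standard normal. Put $\varphi(z)=e^{-\alpha\|z\|^2/2}$. Then $V_i(\theta)$ is a fixed multiple of $\sigma_i^{-p\alpha/(1+\alpha)}\varphi(Z_i-w_i(\theta)/c_i)$, so we can choose $\sigma_i$ to make
\begin{equation}\label{eq:model}
V_i(\theta)=c_i\,\varphi\big(Z_i-w_i(\theta)/c_i\big).
\end{equation}
All derivatives of $\varphi$ are bounded. Write $\psi(z)=-\nabla\varphi(z)=\alpha z\varphi(z)$. By symmetry and integration by parts,
\[
E\psi(Z_i)=0,\qquad \operatorname{Var}\psi(Z_i)=vI_p,\qquad -E\nabla^2\varphi(Z_i)=E[\psi(Z_i)Z_i^T]=\gamma I_p
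\]
for some $v,\gamma>0$.

Now take $p=1$, $w_i(\theta)=\theta$ and $c_i=2^i$. Then $V_i'(\theta)=\psi(Z_i-2^{-i}\theta)$, so the first three derivatives of $V_i$ are uniformly bounded. Moreover $\Omega_n=v$ and $J^{(i)}=2^{-i}\gamma>0$. Hence the printed conditions hold. For all $\theta\in\Theta$, however,
\[
\Big|nH_n'(\theta)-\sum_{i=1}^n\psi(Z_i)\Big|\le\sup|\psi'| .
\]
A root can exist only if $|\sum_{i\le n}\psi(Z_i)|\le\sup|\psi'|$. By the central limit theorem, the probability of this event tends to zero. \done

\subsection{Proof of Proposition \ref{pr:two}}

\paragraph{The model.}
We use \eqref{eq:model} with $p=2$. If real-valued observations are wanted, a Borel isomorphism from $\mathbb R^2$ to $\mathbb R$ carries over the model and its dominating measure without changing $V_i(\theta)$.

Choose integers $0=n_0<n_1<n_2<\cdots$ such that, for $k\ge2$, $n_k$ is a multiple of $k^5n_{k-1}$ and $K_n\ge k^8$ for all $n>n_{k-1}$. Call $(n_{k-1},n_k]$ the $k$th block. For $i$ in this block, put
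\[
a_i=\begin{cases}k^4,&k^5\mid i,\\1,&\text{otherwise,}\end{cases}\qquad
b_i=\begin{cases}n_k/k,&i=n_k,\\0,&\text{otherwise,}\end{cases}
\]
and let
\[
c_i=(a_i+b_i)^2,\qquad w_i(\theta)=(a_i\theta_1+b_i\theta_1\theta_2,\ \theta_2)^T .
\]

\paragraph{The conditions hold.}
Let $n$ lie in block $k\ge2$, so that $k\to\infty$ with $n$ and $k=O(\log n)$. An index in block $j$ with $c_i\ne1$ is a multiple of $j^5$, and $n_j/j$ at least doubles at each step. Hence
\begin{equation}\label{eq:sparse}
\sum_{i\le n,\ c_i\ne1}(a_i+b_i)\le\frac{2n}k+2\sum_{j=1}^{k-1}\frac{n_j}j\le\frac{6n}{k-1}=o(n).
\end{equation}
On $\Theta$, the first and second partial derivatives of the components of $w_i$ are bounded by $\sqrt{c_i}$, and the third vanish. By the chain rule, the first and second derivatives of $V_i$ are $O(a_i+b_i)$ and the third are $O(1)$, uniformly in $i$, $Z_i$ and $\theta$. This gives C5 with constant bounds. With \eqref{eq:sparse}, it also gives C6 for derivatives of all three orders.

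Direct differentiation at $\theta=0$ gives
\[
\nabla V_i(0)=\big(a_i\psi_1(Z_i),\psi_2(Z_i)\big)^T,\qquad
J^{(i)}=\frac\gamma{c_i}\diag(a_i^2,1).
\]
Thus $0<J^{(i)}\le\gamma I_2$, with equality when $c_i=1$. By \eqref{eq:sparse}, the diagonal matrices $\Psi_n$ tend to $\gamma I_2$. Also
\[
\Omega_n=v\diag(\kappa_n,1),\qquad 1\le\kappa_n=\frac1n\sum_{i=1}^na_i^2\le k^8\le K_n .
\]
So both forms of C4 hold. Both readings of C7 hold because $\|\xi_{ni}\|^2=O(k^8)=o(\sqrt n)$ uniformly.

\paragraph{The limit fails.}
From now on $n=n_k$ and $k\to\infty$. Block $k$ contains at least $n/(2k^5)$ multiples of $k^5$, so $\kappa_n\ge k^3/2$. Suppose that a sequence of roots $\widehat\theta_n=(s_n,t_n)^T$ satisfies \eqref{eq:clt}. Then
\[
\sqrt{n/\kappa_n}\;s_n\tolaw N(0,v/\gamma^2),\qquad \sqrt n\,t_n=O_P(1).
\]
With $U_i=Z_i-w_i(\widehat\theta_n)/c_i$, the second equation in \eqref{eq:est} reads
\begin{equation}\label{eq:second}
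\sum_{i=1}^n\psi_2(U_i)=-s_n\sum_{i=1}^nb_i\psi_1(U_i).
\end{equation}

Since $a_i/c_i$, $b_i/c_i$ and $1/c_i$ are at most one, Taylor's formula gives, uniformly in $i$,
\[
\psi_2(U_i)=\psi_2(Z_i)-s_n\frac{a_i}{c_i}\,\partial_1\psi_2(Z_i)+O(|t_n|+s_n^2).
\]
The functions $\psi_2$ and $\partial_1\psi_2$ are bounded and odd in $z_2$, so their values at $Z_i$ are centred. The left side of \eqref{eq:second} is therefore $O_P(\sqrt n+\kappa_n)=O_P(\sqrt n)$.

On the right side, $b_n=n/k$, while $\sum_{i<n}b_i\le2n_{k-1}\le2n/k^5$. Moreover $U_n-Z_n=o_P(1)$. The right side divided by $\sqrt n$ thus equals
\[
-\frac{\sqrt{\kappa_n}}k\,\Big[\sqrt{n/\kappa_n}\;s_n\Big]\,\Big[\psi_1(Z_n)+o_P(1)\Big].
\]
Each bracket converges in law to a distribution with no atom at zero, and $\sqrt{\kappa_n}/k\ge\sqrt{k/2}\to\infty$. The absolute value of the product tends to infinity in probability, which contradicts \eqref{eq:second}. \done

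\begin{thebibliography}{99}

\bibitem{Jones} Jones, M.C., Hjort, N.L., Harris, I.R. and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. \emph{Biometrika}, 88, 865--873.

\bibitem{Broniatowski} Broniatowski, M., Toma, A. and Vajda, I. (2012). Decomposable pseudodistances and applications in statistical estimation. \emph{Journal of Statistical Planning and Inference}, 142, 2574--2585.

\bibitem{CJP} Castilla, E., Jaenada, M. and Pardo, L. (2021). Estimation and testing on independent not identically distributed observations based on R\'enyi's pseudodistances. arXiv:2102.12282. Journal version: \emph{IEEE Transactions on Information Theory}, 68 (2022), doi:10.1109/TIT.2022.3158308.

\bibitem{Lehmann} Lehmann, E.L. (1983). \emph{Theory of Point Estimation}. Wiley.

\bibitem{Ghosh} Ghosh, A. and Basu, A. (2013). Robust estimation for independent non-homogeneous observations using density power divergence with applications to linear regression. \emph{Electronic Journal of Statistics}, 7, 2420--2456.

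\bibitem{Leroy} Leroy, F., Dauxois, J.-Y. and Tubert-Bitter, P. (2016). On the parametric maximum likelihood estimator for independent but non-identically distributed observations with application to truncated data. \emph{Journal of Statistical Theory and Applications}, 15(1).

\bibitem{Foutz} Foutz, R.V. (1977). On the unique consistent solution to the likelihood equations. \emph{Journal of the American Statistical Association}, 72, 147--148.

\bibitem{Yuan} Yuan, K.-H. and Jennrich, R.I. (1998). Asymptotics of estimating equations under natural conditions. \emph{Journal of Multivariate Analysis}, 65, 245--260.

\bibitem{Jacod} Jacod, J. and S\o rensen, M. (2018). A review of asymptotic theory of estimating functions. \emph{Statistical Inference for Stochastic Processes}, 21, 415--434.

\bibitem{Kuchibhotla} Kuchibhotla, A.K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

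\bibitem{Aitchison} Aitchison, J. and Silvey, S.D. (1958). Maximum-likelihood estimation of parameters subject to restraints. \emph{Annals of Mathematical Statistics}, 29, 813--828.

\bibitem{Ortega} Ortega, J.M. and Rheinboldt, W.C. (1970). \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press.

\bibitem{Fahrmeir} Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. \emph{Annals of Statistics}, 13, 342--368.

\bibitem{Chandra} Chandra, T.K. (1989). Uniform integrability in the Ces\`aro sense and the weak law of large numbers. \emph{Sankhy\=a, Series A}, 51, 309--317.

\bibitem{Felipe} Felipe, A., Jaenada, M., Miranda, P. and Pardo, L. (2024). Model selection for independent not identically distributed observations based on R\'enyi's pseudodistances. \emph{Journal of Computational and Applied Mathematics}, 440, 115630. arXiv:2304.05491.

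\bibitem{Vaart} van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
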